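\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Worst-Case Wealth as a Generating Function:\\ A Short Proof of the Characterization of\\ Admissible Pseudo-Arbitrage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Cui, extending a theorem of Pal and Wong, showed that a bankruptcy-proof long-short portfolio is a pseudo-arbitrage exactly when it is generated by a concave, non-affine function that stays away from zero. The existing proof constructs this function from multiplicative cyclical monotonicity and then obtains its lower bound by a separate analysis at the boundary of the state space.

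We give a proof that needs neither step. The generating function is taken to be the worst relative wealth with which the investor can arrive at a given state, starting from anywhere. Its concavity, its lower bound and the generating inequality are all read off from this definition. The device is classical in dissipative systems and ergodic optimization. The resulting proof uses no derivatives and no auxiliary results, and it covers the long-only and long-short theorems together.

We also compute the exact worst-case loss of a generated portfolio, and we reduce the boundary blow-up behind the geometric phase transition of Xu and Cui to a one-line inequality.
\end{abstract}

\section{Introduction}

\subsection{Background}
Consider a market of $n\ge2$ stocks observed at times $t=0,1,2,\dots$, and put
\[
H=\Bigl\{x\in\mathbb R^n:\ \sum_{i=1}^n x_i=1\Bigr\},\qquad
\Delta^{(n)}=\{x\in H:\ x_i>0\text{ for all }i\}.
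\]
The state of the market at time $t$ is the vector $\mu(t)\in\Delta^{(n)}$ of capitalization weights. No probabilistic model is imposed on it. A \emph{portfolio} assigns to each state $p$ in its domain a vector $\pi(p)\in H$ of fractions of wealth. A negative entry is a short position.

\paragraph{Convention.}
Openness, closures, boundaries and gradients are taken inside $H$, so the coordinates of a gradient sum to zero. We write $e_1,\dots,e_n$ for the vertices of the simplex, $\bar e$ for its barycenter, and $x/p$ for the vector with entries $x_i/p_i$. \emph{Symmetric} means invariant under permutations of the coordinates.

\medskip
Functionally generated portfolios were introduced by Fernholz \cite{Fernholz} as a means of outperforming a diverse and sufficiently volatile market. Pal and Wong \cite[Theorem~1]{PW} proved a converse in discrete time. They call a portfolio a \emph{pseudo-arbitrage} if its wealth relative to the market is uniformly bounded away from zero and can tend to infinity, and they showed that every long-only pseudo-arbitrage is generated by a concave function.

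Xu and Cui \cite[Theorem~1.2]{XC} carried this characterization over to portfolios that may sell short but cannot go bankrupt, and they described when and where short positions occur \cite[Theorems~1.3 and~1.4]{XC}. In later work \cite{XC2} they apply ergodic optimization to the growth rate of a portfolio that is assumed from the outset to be functionally generated. The purpose of the present paper is to simplify the proof of the characterization itself. The only earlier proofs known to us are those in \cite{PW} and \cite{XC}.

\subsection{The Market State Space}
The market moves in a set $K$, while the portfolio may be defined on a larger set $D$.

\begin{assumption}[Domains]\label{ass:domains}
The sets $K\subset D\subset\Delta^{(n)}$ are nonempty, open and convex.
\end{assumption}

This is in force throughout. In \cite{XC} the set $K$ is also required to satisfy the diversity condition $\partial K\cap\partial\Delta^{(n)}=\varnothing$. We do not use that condition.

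\subsection{Motivation: Releasing the Initial State}\label{subsec:motivation}
The harder half of the characterization is to produce a generating function from a pseudo-arbitrage. Following \cite{PW}, the proof in \cite{XC} has four main steps.
\begin{enumerate}
\item[(a)] The portfolio cannot lose over a closed market path. This is \emph{multiplicative cyclical monotonicity}, or MCM \cite[Lemma~2.1]{XC}.
\item[(b)] Under MCM, the infimum of relative wealth over paths from a \emph{fixed} state $p_0$ to $p$ is a positive concave generating function $\Phi(p)$ \cite[Proposition~3.2]{XC}. This adapts a construction of Rockafellar \cite[Theorem~24.8]{Rockafellar}; see \cite[Proposition~4]{PW}.
\item[(c)] The decomposition of wealth by the $L$-divergence \cite[Lemma~3.1]{XC} rules out an affine $\Phi$.
\item[(d)] If $\inf_K\Phi=0$, derivative estimates along a segment ending at a boundary zero of $\Phi$ produce a market path on which relative wealth tends to zero. For the details of this step, \cite{XC} refers to \cite{PW}.
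\end{enumerate}

Step (d) is needed because step (a) discards information. The loss bound in the definition of pseudo-arbitrage is uniform in the initial state, and MCM does not record this. We keep the uniformity by letting the initial state vary in the infimum of step (b). The loss bound is then itself a lower bound for $\Phi$. Steps (a) and (d) disappear, and step (c) is handled by the equality case of the generating inequality.

Optimizing over paths with a free endpoint is an old way to construct a potential. Willems \cite{Willems72,Willems07} obtains the storage functions of dissipative systems in this way. In ergodic optimization the same device turns a uniform bound on Birkhoff sums into a bounded sub-action; the proof of \cite[Lemma~2.5]{JZ} contains the additive counterpart of our formula \eqref{eq:Phi}. Our contribution is the observation that, applied to pseudo-arbitrage, it removes both MCM and the boundary analysis.

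\subsection{Summary of the main results}
The terms used below are defined in Definitions~\ref{def:bp}, \ref{def:pa} and~\ref{def:gen}.

\begin{enumerate}
\item \textbf{A Direct Proof of the Characterization.}
The following is \cite[Theorem~1.2]{XC}, with the diversity condition dropped and the last sentence added.

\begin{theorem}[Admissible Pseudo-Arbitrage]\label{thm:main}
Let $\pi:D\to H$ be bankruptcy-proof. Then $\pi$ is a pseudo-arbitrage on $K$ if and only if some function $\Phi:D\to[0,\infty)$ has the following properties:
\begin{enumerate}
\item[(i)] $\inf_K\Phi>0$;
\item[(ii)] $\Phi|_K$ is not affine;
\item[(iii)] $\Phi|_K$ is concave;
\item[(iv)] $\Phi|_K$ generates $\pi|_K$.
\end{enumerate}
In that case $\Phi$ can be chosen concave on all of $D$.
\end{theorem}

\begin{remark}
A long-only portfolio on $\Delta^{(n)}$ is bankruptcy-proof. With $D=\Delta^{(n)}$, Theorem~\ref{thm:main} therefore gives \cite[Theorem~1]{PW}, including concavity on the whole simplex.
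\end{remark}

\item \textbf{The Criterion for Short Selling.}
For differentiable $\Phi$, the next statement is \cite[Theorem~1.3]{XC}, and $\hat\Phi$ is the \emph{maximal concave extension} defined there. Its original proof is already short, and we only condense it.

\begin{theorem}[Short Selling and the Sign of the Extension]\label{thm:short}
Suppose that $\Phi:K\to(0,\infty)$ generates $\pi:K\to H$, and set
\[
\hat\Phi(x)=\inf_{p\in K}\Phi(p)\Bigl\langle\pi(p),\frac xp\Bigr\rangle\in[-\infty,\infty),\qquad x\in\Delta^{(n)}.
\]
Then $\pi_i(p)<0$ for some $i$ and some $p\in K$ exactly when $\hat\Phi$ is negative somewhere on $\Delta^{(n)}$.
\end{theorem}

\item \textbf{The Phase Transition from One Inequality.}
The last statement contains \cite[Theorem~1.4]{XC}. There, part (ii) rests on a blow-up result \cite[Proposition~4.2]{XC} proved with a nonsmooth mean value theorem and monotonicity of directional derivatives. We obtain it by evaluating one affine function at three collinear points.

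\begin{theorem}[Long-Only Core and Short Positions Near a Zero]\label{thm:phase}
Let $D$ be symmetric. Let $\Phi:\overline D\to[0,\infty)$ be symmetric, continuous and concave, with $\Phi|_D$ positive and of class $C^1$, and let $\Phi|_D$ generate $\pi:D\to H$.
\begin{enumerate}
\item[(i)] All weights of $\pi$ are positive on a neighborhood of $\bar e$ in $D$.
\item[(ii)] Suppose that $\Phi$ vanishes at a point $q\in\partial D\cap\Delta^{(n)}$ lying strictly between some $p_0\in D$ and the vertex $e_i$. Then $\pi_i(p)\to-\infty$ as $p\to q$ along $[p_0,q)$. In particular, $\pi_i<0$ on $[p^*,q)$ for some $p^*\in[p_0,q)$.
\end{enumerate}
\end{theorem}
\end{enumerate}

\section{Admissible Portfolios and Relative Wealth}
We use the definitions of \cite{XC}, written in terms of one-period returns. For a portfolio $\pi:D\to H$ and a state $p\in D$, let
\[
R_p(x):=\Bigl\langle\pi(p),\frac xp\Bigr\rangle,\qquad x\in H.
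\]
Then
\begin{equation}\label{eq:R}
R_p\text{ is affine},\qquad R_p(p)=1,\qquad R_p(e_i)=\frac{\pi_i(p)}{p_i}.
\end{equation}
When the market moves from $p$ to $q$, the investor's wealth relative to the market is multiplied by $R_p(q)$. The \emph{relative wealth} along a path $\mu$ is thus
\[
V_\pi(0)=1,\qquad V_\pi(t)=\prod_{s=0}^{t-1}R_{\mu(s)}\bigl(\mu(s+1)\bigr).
\]

\begin{definition}[Bankruptcy-proof Portfolio]\label{def:bp}
We call $\pi:D\to H$ \emph{bankruptcy-proof}, or \emph{admissible}, if $R_p(q)>0$ for all $p,q\in D$.
\end{definition}

\begin{definition}[Pseudo-arbitrage]\label{def:pa}
A bankruptcy-proof portfolio is a \emph{pseudo-arbitrage on $K$} if both of the following hold.
\begin{enumerate}
\item[(P1)] For some $C\ge0$, we have $V_\pi(t)\ge e^{-C}$ for every sequence $\mu$ in $K$ and every $t\ge0$.
\item[(P2)] For some sequence $\mu$ in $K$, we have $V_\pi(t)\to\infty$.
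\end{enumerate}
\end{definition}

A finite path can be continued by repeating its last state, so (P1) applies to all finite paths in $K$.

\section{Direct Characterization of Admissible Arbitrage}

\subsection{Generating Functions and Pseudo-Arbitrage}

\begin{definition}[Functional Generation]\label{def:gen}
A concave function $\Phi:K\to(0,\infty)$ \emph{generates} $\pi:K\to H$ if
\begin{equation}\label{eq:gen}
\Phi(q)\le\Phi(p)\,R_p(q)\qquad\text{for all }p,q\in K.
\end{equation}
Generation on $D$ is defined in the same way.
\end{definition}

The sufficiency half of the proof below is the usual telescoping argument of \cite{PW,XC}, written without logarithms. The simplification lies in the necessity half.

\subsubsection*{Proof of the Characterization}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(\emph{Sufficiency}) Fix $p\in K$. By \eqref{eq:gen}, $\Phi$ lies below the affine function $\Phi(p)R_p$ on the bounded set $K$, so $\sup_K\Phi<\infty$. Multiplying \eqref{eq:gen} along any path in $K$ gives
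\begin{equation}\label{eq:telescope}
V_\pi(t)\ge\frac{\Phi(\mu(t))}{\Phi(\mu(0))}.
\end{equation}
The right side is at least $\inf_K\Phi/\sup_K\Phi>0$, which proves (P1). Since $\Phi|_K$ is not affine, $\Phi(q)<\Phi(p)R_p(q)$ for some $q\in K$. Together with $\Phi(p)\le\Phi(q)R_q(p)$, this yields $\eta:=R_p(q)R_q(p)>1$. Along $p,q,p,q,\dots$ we have $V_\pi(2k)=\eta^k$ and $V_\pi(2k+1)=\eta^kR_p(q)$, which proves (P2).

\smallskip
(\emph{Necessity}) For $x\in D$ define
\begin{equation}\label{eq:Phi}
\Phi(x):=\inf\bigl\{V_\pi(t)\,R_{\mu(t)}(x):\ t\ge0,\ \ \mu(0),\dots,\mu(t)\in K\bigr\}.
\end{equation}
As an infimum of positive affine functions, $\Phi$ is nonnegative and concave on $D$. This gives (iii) and the last sentence of the theorem.

For $p\in K$, the numbers whose infimum is $\Phi(p)$ are the terminal wealths of the paths in $K$, with at least one step, that end at $p$. Each is at least $e^{-C}$ by (P1), and the path $(p,p)$ contributes $1$. Hence
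\[
e^{-C}\le\Phi\le1\quad\text{on }K,
\]
which gives (i). If $v$ is one of these numbers and $q\in D$, then $vR_p(q)$ occurs in the infimum defining $\Phi(q)$, so $\Phi(q)\le vR_p(q)$. Taking the infimum over $v$ gives \eqref{eq:gen}, and hence (iv).

Finally, suppose that $\Phi|_K$ is affine. For each $p\in K$, the affine function $\Phi(p)R_p-\Phi$ is nonnegative on the open set $K$ and vanishes at $p$, so it vanishes identically. Thus \eqref{eq:gen} and \eqref{eq:telescope} are equalities, and $V_\pi(t)\le e^{C}$ on every path in $K$. This contradicts (P2) and proves (ii).
\end{proof}

\subsection{The Exact Worst-Case Loss}
The proof of Theorem~\ref{thm:main} is complete, and nothing in it depends on this subsection. Step (d) of Section~\ref{subsec:motivation} shows slightly more than the theorem states, because it applies to \emph{every} generating function of a pseudo-arbitrage. We recover this fact, again without derivatives, and find the best constant in (P1). As in step (d), the market is made to move slowly along a segment. The estimate now comes from pairing the path with its reversal.

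\begin{prop}[Worst-Case Wealth Between Two States]\label{prop:exact}
Let $\Psi:K\to(0,\infty)$ generate $\pi:K\to H$, and let $p,q\in K$. The infimum of the terminal wealth over all finite paths in $K$ from $p$ to $q$ equals $\Psi(q)/\Psi(p)$. Consequently,
\begin{equation}\label{eq:exact}
\inf\bigl\{V_\pi(t):\ t\ge0,\ \ \mu(0),\dots,\mu(t)\in K\bigr\}=\frac{\inf_K\Psi}{\sup_K\Psi}.
\end{equation}
\end{prop}

\begin{proof}
The lower bound is \eqref{eq:telescope} for $\Psi$, which uses only \eqref{eq:gen}. For the upper bound, let $N\ge2$ and $x_k=p+\frac kN(q-p)$ for $0\le k\le N$. The terminal wealths of this path and of its reversal are
\[
F_N=\prod_{k=0}^{N-1}R_{x_k}(x_{k+1}),\qquad B_N=\prod_{k=1}^{N}R_{x_k}(x_{k-1}).
\]
For $0<k<N$, the positive numbers $R_{x_k}(x_{k+1})$ and $R_{x_k}(x_{k-1})$ have mean $R_{x_k}(x_k)=1$, so their product is at most $1$. Therefore
\[
F_NB_N\le R_p(x_1)\,R_q(x_{N-1})\longrightarrow1\qquad(N\to\infty).
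\]
Since $B_N\ge\Psi(p)/\Psi(q)$ by \eqref{eq:telescope}, we get $\limsup_N F_N\le\Psi(q)/\Psi(p)$. Taking the infimum over $p$ and $q$ gives \eqref{eq:exact}.
\end{proof}

\begin{remark}
By \eqref{eq:exact}, condition (P1) forces $\inf_K\Psi>0$ for every generating function $\Psi$. The proposition also shows that the function \eqref{eq:Phi} equals $\Psi/\sup_K\Psi$ on $K$. In particular, generating functions are unique up to a positive factor, as was shown for the full simplex in \cite[Proposition~6(i)]{PW}.
\end{remark}

\section{The Short-Selling Mechanism}
By \eqref{eq:R}, the weight $\pi_i(p)$ has the sign of $R_p(e_i)$. Both remaining theorems rest on this reading of the weights as values of a supporting hyperplane at the vertices, which appears in Wong \cite[Section~3.1]{Wong} and is also used in \cite{XC}.

\subsection{The Sign of the Extension}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
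Since $\Phi>0$, we have $\hat\Phi\ge0$ on $\Delta^{(n)}$ if and only if $R_p\ge0$ on $\Delta^{(n)}$ for every $p\in K$. An affine function is nonnegative on $\Delta^{(n)}$ if and only if it is nonnegative at $e_1,\dots,e_n$. By \eqref{eq:R}, the condition is therefore that $\pi_i(p)\ge0$ for all $i$ and all $p\in K$.
\end{proof}

\subsection{A Bound on the Weights Along a Ray}

\begin{prop}[Ray Inequality]\label{prop:ray}
Let $\Phi:D\to(0,\infty)$ generate $\pi:D\to H$. If $p_0\in D$, $0<s<1$ and $p=(1-s)p_0+se_i\in D$, then
\begin{equation}\label{eq:ray}
\pi_i(p)\le\frac{p_i}{s}\Bigl(1-(1-s)\frac{\Phi(p_0)}{\Phi(p)}\Bigr).
\end{equation}
\end{prop}

\begin{proof}
By \eqref{eq:R} and \eqref{eq:gen},
\[
1=R_p(p)=(1-s)R_p(p_0)+sR_p(e_i)\ge(1-s)\frac{\Phi(p_0)}{\Phi(p)}+s\,\frac{\pi_i(p)}{p_i}.\qedhere
\]
\end{proof}

\subsubsection*{Proof of the Phase Transition}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
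(i) We argue essentially as in \cite{XC}. The affine function $\Phi(p)R_p$ lies above $\Phi$ on $D$ and touches it at $p$, so it is the tangent plane at $p$. Evaluating it at $e_j$ gives the familiar formula
\[
\pi_j(p)=p_j\Bigl(1+\frac{\langle\nabla\Phi(p),e_j-p\rangle}{\Phi(p)}\Bigr),
\]
so $\pi$ is continuous. Averaging the permutations of any point of $D$ shows that $\bar e\in D$. By symmetry the coordinates of $\nabla\Phi(\bar e)$ are equal, and they sum to zero, so $\nabla\Phi(\bar e)=0$. Hence $\pi(\bar e)=\bar e$, and all weights are positive nearby.

(ii) Write $q=(1-s_0)p_0+s_0e_i$ with $0<s_0<1$. The segment $[p_0,q)$ lies in $D$ because $D$ is open and convex. Let $s\uparrow s_0$ in \eqref{eq:ray}. Then $p_i/s\to q_i/s_0>0$ and $(1-s)\Phi(p_0)\to(1-s_0)\Phi(p_0)>0$, while $\Phi(p)\to\Phi(q)=0$ through positive values. The right side of \eqref{eq:ray} therefore tends to $-\infty$.
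\end{proof}

\begin{remark}
The proof of (ii) uses neither symmetry nor differentiability. It applies to every portfolio generated by $\Phi$, whichever supergradients are chosen at nonsmooth points.
\end{remark}

\section{Conclusion}
Up to a constant factor, the generating function of a pseudo-arbitrage is its worst-case relative wealth on arrival at a state. Taking this as the definition proves the characterizations of Pal and Wong and of Xu and Cui with two facts from convex analysis: an infimum of affine functions is concave, and an affine function with an interior minimum is constant. The generating inequality \eqref{eq:gen}, applied at three collinear points, then gives both the exact worst-case loss and the appearance of short positions near a zero of the generating function.

\begin{thebibliography}{9}

\bibitem{Fernholz}
E.~R. Fernholz.
\newblock \emph{Stochastic Portfolio Theory}.
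\newblock Springer, New York, 2002.

\bibitem{JZ}
O.~Jenkinson and H.~Zhao.
\newblock Sharpness of the Dini condition in Liv\v{s}ic's theorem and the Ma\~n\'e lemma.
\newblock arXiv:2611.38520, 2026.

\bibitem{PW}
S.~Pal and T.-K.~L. Wong.
\newblock The geometry of relative arbitrage.
\newblock \emph{Mathematics and Financial Economics}, 10:263--293, 2016. Cited with the numbering of arXiv:1402.3720.

\bibitem{Rockafellar}
R.~T. Rockafellar.
\newblock \emph{Convex Analysis}.
\newblock Princeton University Press, 1970.

\bibitem{Willems72}
J.~C. Willems.
\newblock Dissipative dynamical systems. Part I: General theory.
\newblock \emph{Archive for Rational Mechanics and Analysis}, 45:321--351, 1972.

\bibitem{Willems07}
J.~C. Willems.
\newblock Dissipative dynamical systems.
\newblock \emph{European Journal of Control}, 13:134--151, 2007.

\bibitem{Wong}
T.-K.~L. Wong.
\newblock On portfolios generated by optimal transport.
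\newblock arXiv:1709.03169, 2017.

\bibitem{XC}
J.~Xu and X.~Cui.
\newblock The geometry of admissible short selling in discrete-time stochastic portfolio theory.
\newblock arXiv:2606.11191, 2026.

\bibitem{XC2}
J.~Xu and X.~Cui.
\newblock Worst-case relative growth of functionally generated portfolios under restricted market-weight dynamics.
\newblock arXiv:2610.41603, 2026.

\end{thebibliography}
\end{document}
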